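# A short proof of consistency of random forests for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-GLS is a random forest for correlated data in which both the splits and the leaf values are chosen by generalized least squares (GLS). Saha, Basu and Datta proved that it is $\mathbb L_2$-consistent for additive mean functions under $\beta$-mixing errors. Their proof rests on stochastic equicontinuity of the split criterion and on uniform laws of large numbers for mixing processes. We give a short proof that needs neither. Conditionally on the errors, the GLS loss is a function of independent covariates, and its mean has a simple closed form. One application of the bounded differences inequality then controls both the splits and the leaf values. The argument also proves more. It removes the moment condition on the fitted trees, the banded structure of the working precision matrix and two of the three tail conditions. Stationarity and mixing are replaced by the requirement that the average absolute covariance of the errors tends to zero.

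**Keywords:** Spatial data, random forests, generalized least squares, consistency.

## 1 Introduction

Spatial regression usually separates a response into a covariate effect $m(X)$ and an error that is correlated across locations. To estimate a non-linear $m$ in this setting, Saha, Basu and Datta (2023), henceforth SBD, introduced RF-GLS. It replaces the least squares loss in the random forest of Breiman (2001) with a quadratic form in a working precision matrix. Their main result, Theorem 3.1, is that RF-GLS is $\mathbb L_2$-consistent when $m$ is additive and continuous.

Two features make the analysis difficult. The errors are dependent, and the GLS loss couples the nodes, so that splitting one node changes the fitted values in the others. SBD follow the route of Scornet, Biau and Vert (2015), which shows that the empirical splits approach those of a population tree. They compute the limit of the split criterion and prove its equicontinuity by perturbing projection matrices. They then establish uniform laws of large numbers (ULLNs) for each band of the quadratic form and transfer these to mixing processes. The extension to binary data by Saha and Datta (2023) retains the mixing and banding assumptions and the band-by-band ULLNs. We know of no other proof for RF-GLS. For ordinary trees, Klusowski and Tian (2024) give a much shorter analysis, which uses independent observations and a loss that is a sum over nodes.

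Our starting point is that the covariates in this model are i.i.d. and independent of the errors. *We therefore condition on the whole error vector and use only the randomness of the covariates.* In the conditional mean of the GLS loss, the errors merely shift $m$ by a constant, and a constant shift does not affect which split is best.

### 1.1 Theoretical contributions

(i) ***An exact formula for the conditional loss.*** Identity (4) holds for every sample size and every realization of the errors. It replaces the limit calculations for the GLS estimate and the split criterion. The underlying phenomenon is known for other estimators: under a random design, dependence of the errors affects estimation of the level of a regression function rather than its shape (Yang, 2001; Kulik and Raimondo, 2009). Gilbert, Ogburn and Datta (2024) likewise use independent variation in a covariate to prove consistency of linear GLS.

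(ii) ***One ULLN for both errors.*** A single elementary bound, Proposition 4.3, controls the estimation error. It also shows that each early split is nearly optimal for the population criterion, so we never ask where the splits fall, and no equicontinuity is needed. Working with near-optimal splits, and rounding cells to a grid, are devices used for ordinary trees by Chi et al. (2022) and Blum et al. (2023). To pass from near-optimal splits to a small approximation error, we use a population version of the impurity gain lemma of Klusowski and Tian (2024).

(iii) ***Weaker assumptions.*** The proof allows irregular spatial designs in any dimension and errors with long memory. It places no moment condition on the estimator.

Besides the gain lemma, we borrow one short estimate from SBD, a bound on the leaf values. Both are proved in full below. The only results used without proof are the Weierstrass approximation theorem, the Glivenko–Cantelli theorem and the bounded differences inequality.

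Section 2 recalls the algorithm and Section 3 states the results. Section 4 states the steps of the proof and derives the main theorem from them. The proofs of those steps, and of the corollary and examples, are in the Supplementary Materials after the references.

### Notations

We write $\mathbb I(\cdot)$ for an indicator, $\mathbf 1$ for the vector of ones and $\|\cdot\|_\infty$ for the supremum norm of a vector or function. The law of a covariate vector is $\mu$, and $\|f\|^2=\int f^2\,d\mu$. A *box* is a product of $D$ subintervals of $[0,1]$. A *partition* is a finite partition of $[0,1]^D$ into boxes, called cells.

## 2 Method

### 2.1 The model

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
As in SBD, the $X_i$ are i.i.d. and independent of the centered error vector $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$. Their law $\mu$ on $[0,1]^D$ has uniform marginals. This includes the uniform law on the cube used in the proofs of SBD. The working precision matrix $\mathbf Q$ is a non-random, symmetric, positive definite $n\times n$ matrix. It need not be related to the true covariance of $\boldsymbol\epsilon$.

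### 2.2 Dependency adjusted node-splitting

With $f(\mathbf X)=(f(X_1),\dots,f(X_n))^\top$, the GLS loss is
$$L(f)=\frac1n\,(\mathbf Y-f(\mathbf X))^\top\mathbf Q\,(\mathbf Y-f(\mathbf X)).$$
For a partition $\mathcal P$, let $\hat f_{\mathcal P}$ minimize $L$ among functions constant on its cells. This determines $\hat f_{\mathcal P}$ on cells containing a sample point, and we set it to zero on any other cell.

A split $(d,c)$ divides a cell $A\in\mathcal P$ into $A^-=A\cap\{x_d<c\}$ and $A^+=A\cap\{x_d\ge c\}$. If $\mathcal P'$ is the resulting partition, the split criterion is
$$v(\mathcal P,A,d,c)=L(\hat f_{\mathcal P})-L(\hat f_{\mathcal P'}).\tag{1}$$

### 2.3 RF-GLS

A tree is grown level by level from $\mathcal P_0=\{[0,1]^D\}$, using a node budget $t_n$ and a node size threshold $t_c\geq 1$. Growth continues while $\mathcal P_j$ has fewer than $t_n$ cells and some cell holds more than $t_c$ sample points.

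To form $\mathcal P_{j+1}$, the cells $A\in\mathcal P_j$ are visited in turn. A cell is kept unchanged if it holds at most $t_c$ points, or if the new level already has at least $t_n$ cells. Otherwise a set $R_A$ of $M_{try}$ directions is drawn, independently of the data and of all other draws. The cell is then split at a maximizer of $v(\mathcal P_j,A,d,c)$, where $d\in R_A$ and $c$ ranges over the midpoints between consecutive observed values of the $d$th covariate. Ties are broken by any fixed rule.

Once growth stops we keep $\mathcal P_j$ constant, and call the final partition $\mathcal P_\infty$. With $\Theta$ denoting the random draws, the tree and forest estimates are
$$m_n=\hat f_{\mathcal P_\infty},\qquad \bar m_n=\mathbb E_\Theta\, m_n .$$
As in the theorem of SBD, each tree uses the whole sample.

We make explicit three conventions that are implicit in that theorem. The budget $t_n$ tends to infinity. Each direction belongs to $R_A$ with probability at least some fixed $p>0$; for uniform draws, $p=M_{try}/D$. The threshold $t_c$ is fixed, or more generally $t_c=o(n)$.

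The stopping and splitting rules enter the proof through two facts.

**(T1)** Every partition formed or examined has at most $2t_n$ cells.

**(T2)** If $2^{j+1}\le t_n$, every cell $A\in\mathcal P_j$ with more than $t_c$ points is split, and its split maximizes (1) over $d\in R_A$ and *all* $c\in[0,1]$.

The counting claims hold because each level at most doubles the number of cells. The last claim holds because $v$ is non-negative, depends on $c$ only through the division of the sample points in $A$, and is zero when they all fall on one side.

## 3 Consistency

### 3.1 Assumptions

The assumptions are numbered to match those of SBD. The constants $\Lambda<\infty$ and $\xi>0$ do not depend on $n$.

**Assumption 1** (Vanishing average covariance). The errors have finite variances, and $n^{-2}\sum_{i,j}|\mathrm{Cov}(\epsilon_i,\epsilon_j)|\to0$.

**Assumption 2** (Bounded row sums). $\sum_j|Q_{ij}|\le\Lambda$ for all $i$.

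**Assumption 3** (Diagonal dominance). $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge\xi$ for all $i$.

**Assumption 4** (Tails and tree size). There is a sequence $\zeta_n\to\infty$ such that
$$\frac{t_n\zeta_n^4\log n}{n}\to0\qquad\text{and}\qquad \mathbb E\big[\|\boldsymbol\epsilon\|_\infty^2\,\mathbb I(\|\boldsymbol\epsilon\|_\infty>\zeta_n)\big]\to0 .$$

**Assumption 5** (Additive model). $m(x)=\sum_{d=1}^Dm_d(x_d)$, with each $m_d$ continuous on $[0,1]$.

Assumptions 3 and 5 are those of SBD, and Assumption 4 is part (a) of their three-part Assumption 4. Their Assumption 1 asks for stationary $\beta$-mixing errors with a finite $(2+\delta)$th moment. Their Assumption 2 asks that $\mathbf Q=\mathbf S^\top\mathbf S$, where $\mathbf S$ is lower triangular with a fixed $q\times q$ leading block and each later row is a shift of one fixed vector of length $q+1$, ending on the diagonal.

### 3.2 Main result

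**Theorem 3.1.** Under Assumptions 1–5,
$$\lim_{n\to\infty}\mathbb E\|m_n-m\|^2=0\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E\|\bar m_n-m\|^2=0 .$$

**Corollary 3.1.** Assumptions 1 and 2 of SBD imply Assumptions 1 and 2 above. Hence Theorem 3.1 of SBD holds. It remains true without their Assumptions 4(b) and 4(c), and without their condition $\lim_n n^{-1}\sum_i\mathbb E|m_n(X_i)|^{2+\delta}<\infty$.

The choice $\mathbf Q=\mathbf I$ gives consistency of the ordinary full-sample random forest under Assumptions 1, 4 and 5.

### 3.3 Examples

In both examples, $m$ satisfies Assumption 5 and $t_n(\log n)^3/n\to0$.

#### 3.3.1 Spatial Matérn Gaussian processes

**Proposition 3.1.** Let the errors be a Matérn Gaussian process of any smoothness, with or without a nugget. Suppose it is observed in a Euclidean space of fixed dimension, at locations whose pairwise distances are bounded below by a positive constant. Then RF-GLS is $\mathbb L_2$-consistent for every $\mathbf Q$ satisfying Assumptions 2 and 3.

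The corresponding result of SBD concerns half-integer smoothness on a one-dimensional lattice. For neural networks trained with the GLS loss, irregular designs were treated by Zhan and Datta (2023).

#### 3.3.2 Autoregressive time series

**Proposition 3.2.** Let the errors be a stationary, stable, sub-Gaussian autoregressive process of any order. Let $\mathbf Q$ be the precision matrix of an $AR(1)$ process with parameter $\rho$. Then RF-GLS is $\mathbb L_2$-consistent whenever $|\rho|<1$.

For unbounded errors, SBD require $|\rho|<1/(2\sqrt2)$ in order to verify their moment condition.

## 4 Proof of Consistency

We first compare the GLS loss with its conditional mean given the errors. This bounds the risk in terms of an approximation error and an estimation error, which we treat in turn. Assumptions 1–5 are in force, and we put
$$M=\|m\|_\infty,\qquad\kappa=\Lambda/\xi\ge1,\qquad B=\kappa(M+\zeta_n),\qquad\Omega_n=\{\|\boldsymbol\epsilon\|_\infty\le\zeta_n\}.$$
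By Assumption 4, $\mathbb P(\Omega_n)\to1$.

### 4.1 The quadratic loss given the errors

Define
$$\alpha=\frac{\operatorname{tr}\mathbf Q}{n},\qquad s=\frac{\mathbf 1^\top\mathbf Q\mathbf 1}{n},\qquad b=\frac{\mathbf 1^\top\mathbf Q\boldsymbol\epsilon}{\mathbf 1^\top\mathbf Q\mathbf 1}.\tag{2}$$
Every diagonal entry and every row sum of $\mathbf Q$ lies in $[\xi,\Lambda]$. Thus $\alpha,s\in[\xi,\Lambda]$, and $b$ is a weighted average of the errors with weights in $[0,\kappa/n]$. In particular,
$$|b|\le\|\boldsymbol\epsilon\|_\infty,\qquad \mathbb E\,b^2\le\frac{\kappa^2}{n^2}\sum_{i,j}|\mathrm{Cov}(\epsilon_i,\epsilon_j)|\to0.\tag{3}$$

Fix a bounded measurable $f$, and let $\gamma_f$ and $\sigma_f^2$ be the mean and variance of $f-m$ under $\mu$. Given $\boldsymbol\epsilon$, the vector $\mathbf Y-f(\mathbf X)$ has mean $\boldsymbol\epsilon-\gamma_f\mathbf 1$ and covariance $\sigma_f^2\mathbf I$. Therefore
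$$
\begin{aligned}
\bar L(f):=\mathbb E[L(f)\mid\boldsymbol\epsilon]&=\alpha\sigma_f^2+\frac1n(\boldsymbol\epsilon-\gamma_f\mathbf 1)^\top\mathbf Q(\boldsymbol\epsilon-\gamma_f\mathbf 1)\\
&=\alpha\sigma_f^2+s(\gamma_f-b)^2+L_0,
\end{aligned}\tag{4}
$$
where $L_0=n^{-1}\boldsymbol\epsilon^\top\mathbf Q\boldsymbol\epsilon-sb^2$ does not depend on $f$. For a data-dependent $f$, the symbol $\bar L(f)$ means the last line of (4).

Let $\mathcal F_n$ be the non-random class of all functions that are bounded in absolute value by $B$ and constant on the cells of some partition with at most $2t_n$ cells. The *estimation error* is
$$\Delta_n=\sup_{f\in\mathcal F_n}|L(f)-\bar L(f)|.$$
Let $m_A$ be the $\mu$-average of $m$ over $A$, taken to be zero if $\mu(A)=0$. The *approximation error* of a partition is
$$V(\mathcal P)=\sum_{A\in\mathcal P}V(A),\qquad V(A)=\int_A(m-m_A)^2\,d\mu .$$
It is the squared distance from $m$ to the functions constant on the cells of $\mathcal P$, so it cannot increase under refinement.

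The next bound is the one SBD use to handle their truncation error. On $\Omega_n$, it places all the GLS fits of the algorithm in $\mathcal F_n$.

**Lemma 4.1** (Bounded leaf values). For every partition $\mathcal P$, $\|\hat f_{\mathcal P}\|_\infty\le\kappa\|\mathbf Y\|_\infty$.

Comparing the minima of $L$ and $\bar L$ then gives two inequalities. The first governs the splits and the second governs the final fit.

**Proposition 4.1.** On $\Omega_n$, for every partition $\mathcal P$ with at most $2t_n$ cells,
$$|L(\hat f_{\mathcal P})-L_0-\alpha V(\mathcal P)|\le\Delta_n,\tag{5}$$
$$\|\hat f_{\mathcal P}-m\|^2\le2b^2+2\kappa V(\mathcal P)+4\Delta_n/\xi.\tag{6}$$

### 4.2 Approximation Error

Define the population gain of a split, the best gain in a cell and the total best gain by
$$\Gamma(A,d,c)=V(A)-V(A^-)-V(A^+),\qquad\Gamma(A)=\max_d\sup_c\Gamma(A,d,c),\qquad\Gamma(\mathcal P)=\sum_{A\in\mathcal P}\Gamma(A).$$
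Apply (5) before and after a split. On $\Omega_n$, for all partitions with fewer than $2t_n$ cells and all splits, this gives
$$|v(\mathcal P,A,d,c)-\alpha\,\Gamma(A,d,c)|\le2\Delta_n.\tag{7}$$
No lower bound on the sizes of the cells is required. Inequality (7) does the work of both the limit theorem for the split criterion and its equicontinuity.

For additive $m$, a partition that leaves little to gain already approximates $m$ well. This is the idea of Klusowski and Tian (2024).

**Lemma 4.2** (Gain inequality). For every $\eta>0$ there is $K<\infty$, depending only on $m$ and $\eta$, such that every partition satisfies
$$V(\mathcal P)\le\eta^2+2K\sqrt{\Gamma(\mathcal P)}.$$

The gains realized by a tree add up to at most $M^2$. By (7), some early level must therefore leave little to gain, which leads to the following result.

**Proposition 4.2.** If $\mathbb E[\Delta_n\mathbb I(\Omega_n)]\to0$, then $\mathbb E\,V(\mathcal P_\infty)\to0$.

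### 4.3 Estimation Error

Given $\boldsymbol\epsilon$, the loss $L(f)$ is a function of the independent variables $X_1,\dots,X_n$. On $\Omega_n$, changing one of them changes the loss of any $f\in\mathcal F_n$ by $O(B^2/n)$. After rounding, $\mathcal F_n$ has $\exp\{O(t_n\log n)\}$ members. These two facts give the ULLN.

**Proposition 4.3.** There is a constant $C$, depending only on $\Lambda$ and $D$, such that for all large $n$,
$$\mathbb E[\Delta_n\mathbb I(\Omega_n)]\le CB^2\sqrt{\frac{t_n\log n}{n}}.$$
Since $B=O(\zeta_n)$, this tends to zero by Assumption 4.

### 4.4 Proof of Theorem 3.1

Take $n$ so large that $\zeta_n\ge M$. On $\Omega_n$, inequality (6) applies to $\mathcal P_\infty$ by (T1). Off $\Omega_n$, Lemma 4.1 gives
$$\|m_n-m\|_\infty\le\kappa(M+\|\boldsymbol\epsilon\|_\infty)+M\le3\kappa\|\boldsymbol\epsilon\|_\infty .$$
Hence
$$\mathbb E\|m_n-m\|^2\le2\,\mathbb E\,b^2+2\kappa\,\mathbb E\,V(\mathcal P_\infty)+\frac4\xi\,\mathbb E[\Delta_n\mathbb I(\Omega_n)]+9\kappa^2\,\mathbb E\big[\|\boldsymbol\epsilon\|_\infty^2\mathbb I(\Omega_n^c)\big].$$
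The four terms tend to zero by (3), Proposition 4.2, Proposition 4.3 and Assumption 4, respectively. Jensen's inequality gives $\mathbb E\|\bar m_n-m\|^2\le\mathbb E\|m_n-m\|^2$. ∎

## 5 Discussion

The dependence of the errors enters the proof only through the variance of their GLS mean $b$ and the size of their maximum. The working matrix enters only through $\xi$ and $\Lambda$. This explains why neither mixing nor a lattice design is needed for consistency. It also means that the proof does not measure the efficiency gained by choosing $\mathbf Q$ well.

Like the original theorem, Theorem 3.1 takes $\mathbf Q$ to be non-random and does not cover resampling. Conditioning on the errors relies on the covariates being i.i.d. and independent of them. Spatially correlated covariates, and the binary model of Saha and Datta (2023), would need further arguments.

## References

Blum, R., Hiabu, M., Mammen, E. and Meyer, J. T. (2023). Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

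Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 3415–3438.

Gilbert, B., Ogburn, E. L. and Datta, A. (2024). Consistency of common spatial estimators under spatial confounding. arXiv:2308.12181.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics* 37, 3396–3430.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Saha, A., Basu, S. and Datta, A. (2023). Random forests for spatially dependent data. *Journal of the American Statistical Association* 118, 665–683. Numbering follows arXiv:2007.15421.

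Saha, A. and Datta, A. (2023). Random forests for binary geospatial data. arXiv:2302.13828.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics* 43, 1716–1741.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.

Zhan, W. and Datta, A. (2023). Neural networks for geospatial data. arXiv:2304.09157.

---

# Supplementary Materials

## S1 Proofs of main results

### S1.1 The quadratic loss given the errors

**Proof of Lemma 4.1.** Let $\beta=\|\hat f_{\mathcal P}\|_\infty$. It is attained on a cell $A$ containing a sample point. Changing the sign of $\mathbf Y$ if necessary, suppose $\hat f_{\mathcal P}=\beta$ on $A$. The normal equation for this cell is
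$$\sum_{i:X_i\in A}\big(\mathbf Q\hat f_{\mathcal P}(\mathbf X)\big)_i=\sum_{i:X_i\in A}(\mathbf Q\mathbf Y)_i .$$
Each term on the left is at least $(Q_{ii}-\sum_{j\ne i}|Q_{ij}|)\beta\ge\xi\beta$. Each term on the right is at most $\Lambda\|\mathbf Y\|_\infty$. ∎

**Proof of Proposition 4.1.** Let $\mathcal G$ consist of the members of $\mathcal F_n$ that are constant on the cells of $\mathcal P$. By Lemma 4.1, $\hat f_{\mathcal P}\in\mathcal G$, so $\min_{\mathcal G}L=L(\hat f_{\mathcal P})$.

Every $f\in\mathcal G$ satisfies $\sigma_f^2=\|(f-\gamma_f)-m\|^2\ge V(\mathcal P)$. The function equal to $m_A+b$ on each cell $A$ belongs to $\mathcal G$ by (3), and it has $\sigma_f^2=V(\mathcal P)$ and $\gamma_f=b$. By (4), therefore, $\min_{\mathcal G}\bar L=L_0+\alpha V(\mathcal P)$. The two minima differ by at most $\Delta_n$, which is (5).

Now take $f=\hat f_{\mathcal P}$. By (4), the definition of $\Delta_n$ and (5),
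$$\xi\|f-m-b\|^2=\xi\{\sigma_f^2+(\gamma_f-b)^2\}\le\bar L(f)-L_0\le\alpha V(\mathcal P)+2\Delta_n .$$
Since $\|f-m\|^2\le2b^2+2\|f-m-b\|^2$ and $\alpha/\xi\le\kappa$, this gives (6). ∎

### S1.2 Approximation Error

**Proof of Lemma 4.2.** Let $h=m-m_A$ on each $A\in\mathcal P$. Then $\int h\,d\mu=0$ and $\int hm\,d\mu=\|h\|^2=V(\mathcal P)$. The variance decomposition
$$\Gamma(A,d,c)=\mu(A^-)(m_{A^-}-m_A)^2+\mu(A^+)(m_{A^+}-m_A)^2$$
shows that
$$\Big|\int_{A^+}h\,d\mu\Big|=\mu(A^+)\,|m_{A^+}-m_A|\le\sqrt{\mu(A)\Gamma(A)}.$$
Summing over the cells and using the Cauchy–Schwarz inequality, we obtain for every $(d,c)$
$$\Big|\int h\,\mathbb I(x_d\ge c)\,d\mu\Big|\le\sqrt{\Gamma(\mathcal P)}.\tag{S1}$$

By the Weierstrass theorem there are polynomials $u_1,\dots,u_D$ such that $u(x)=\sum_du_d(x_d)$ satisfies $\|m-u\|_\infty\le\eta$. Put $K=\sum_d\int_0^1|u_d'(c)|\,dc$. Since
$$u(x)=u(0)+\sum_{d=1}^D\int_0^1u_d'(c)\,\mathbb I(x_d\ge c)\,dc,$$
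(S1) gives $|\int hu\,d\mu|\le K\sqrt{\Gamma(\mathcal P)}$. Thus
$$V(\mathcal P)=\int h(m-u)\,d\mu+\int hu\,d\mu\le\eta\sqrt{V(\mathcal P)}+K\sqrt{\Gamma(\mathcal P)}.$$
The lemma follows from $\eta\sqrt{V(\mathcal P)}\le\{\eta^2+V(\mathcal P)\}/2$. ∎

**Proof of Proposition 4.2.** Let $U_n$ be the supremum over all boxes $A$ of $|n^{-1}\sum_i\mathbb I(X_i\in A)-\mu(A)|$. The Glivenko–Cantelli theorem for boxes (Vapnik and Chervonenkis, 1971) states that $U_n\to0$ almost surely. Since $U_n\le1$, also $\mathbb E\,U_n\to0$. Hence
$$e_n=\frac{4\Delta_n}{\xi}\,\mathbb I(\Omega_n)+M^2\Big\{\mathbb I(\Omega_n^c)+\frac{t_c}{n}+U_n\Big\}$$
satisfies $\mathbb E\,e_n\to0$.

Fix $k\geq 1$, and take $n$ so large that $2^k\le t_n$. For $j<k$ and $A\in\mathcal P_j$, let $g(A)\ge0$ be the population gain of the split made in $A$, with $g(A)=0$ if none is made. We may suppose that $R_A$ is drawn in either case. Let $d(A)$ be the first direction attaining the maximum in $\Gamma(A)$. We claim that
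$$g(A)\ge\Gamma(A)\,\mathbb I\{d(A)\in R_A\}-e_n.\tag{S2}$$
If $\Omega_n$ fails or $A$ holds at most $t_c$ points, then $\Gamma(A)\le V(A)\le M^2\mu(A)\le e_n$, so (S2) holds. It also holds if $d(A)\notin R_A$. In the remaining case, (T2) says that the chosen split scores at least as high as $(d(A),c)$ for every $c$. Then (7) gives $\alpha g(A)\ge\alpha\Gamma(A)-4\Delta_n$, which proves (S2).

The draw $R_A$ is independent of $\mathcal P_j$, and $\mathcal P_j$ has at most $2^j$ cells. Summing (S2) over the cells and taking expectations gives
$$\mathbb E\,V(\mathcal P_j)-\mathbb E\,V(\mathcal P_{j+1})\ge p\,\mathbb E\,\Gamma(\mathcal P_j)-2^j\,\mathbb E\,e_n .$$
Sum over $j<k$ and use $V(\mathcal P_0)\le M^2$. For some $j<k$ we must have
$$\mathbb E\,\Gamma(\mathcal P_j)\le\frac{M^2+2^k\,\mathbb E\,e_n}{pk}.$$
Since $\mathcal P_\infty$ refines $\mathcal P_j$, Lemma 4.2 and Jensen's inequality yield
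$$\mathbb E\,V(\mathcal P_\infty)\le\eta^2+2K\sqrt{\frac{M^2+2^k\,\mathbb E\,e_n}{pk}}.$$
Let $n\to\infty$, then $k\to\infty$, and finally $\eta\to0$. ∎

### S1.3 Estimation Error

The bounded differences inequality (McDiarmid, 1989) states the following. If a function $Z$ of $n$ independent variables changes by at most $a$ when any one of them is changed, then
$$\mathbb P(|Z-\mathbb EZ|>z)\le2\exp\{-2z^2/(na^2)\}\qquad\text{for all }z>0.$$
For $N$ such functions, a union bound gives
$$\mathbb E\max_{l\le N}|Z_l-\mathbb EZ_l|^2\le\int_0^\infty\min\{1,2Ne^{-2z/(na^2)}\}\,dz=\frac{na^2}{2}\{1+\log (2N)\}.\tag{S3}$$

**Proof of Proposition 4.3.** Fix $\boldsymbol\epsilon$ with $\|\boldsymbol\epsilon\|_\infty\le\zeta_n$. Expectations in this proof are over $X_1,\dots,X_n$ only. If $\|f\|_\infty\le B$, the entries of $\mathbf Y-f(\mathbf X)$ lie in $[-2B,2B]$. Any two vectors $\mathbf r,\mathbf r'$ with such entries satisfy
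$$|\mathbf r^\top\mathbf Q\mathbf r-\mathbf r'^\top\mathbf Q\mathbf r'|=|(\mathbf r-\mathbf r')^\top\mathbf Q(\mathbf r+\mathbf r')|\le4\Lambda B\sum_i|r_i-r_i'|.\tag{S4}$$
Changing one $X_i$ changes one residual, by at most $4B$. So $L(f)$ has bounded differences with $a=16\Lambda B^2/n$.

*Rounding.* Let $[x]$ be obtained by rounding each coordinate of $x$ down to a multiple of $n^{-2}$. For $f\in\mathcal F_n$, let $\tilde f(x)$ be $f([x])$ rounded toward zero to a multiple of $B/n$. The function $\tilde f$ is specified by $2t_n$ boxes of grid points, some possibly empty, and one value for each. The number of such functions is therefore at most
$$N=\{(n^2+1)^{2D}(2n+1)\}^{2t_n}.$$

*Cost of rounding.* Call a set of the form $\{x:[x]_d=y\}$ a slab, and let $H\ge1$ be the largest number of sample points in one slab. Then $H-1$ is at most the number of triples $(i,i',d)$ with $i<i'$ and $[X_i]_d=[X_{i'}]_d$. Each such coincidence has probability $n^{-2}$, so $\mathbb EH\le1+D$.

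The points $x$ and $[x]$ lie in the same cell of the partition defining $f$ unless, for some $d$, the interval from $[x]_d$ to $x_d$ contains an endpoint of the $d$th side of a cell. There are at most $4Dt_n$ such endpoints, and each confines $x$ to one slab. Hence
$$\sum_i|f(X_i)-\tilde f(X_i)|\le B+2B\cdot4Dt_nH\le9DBt_nH .$$
By (S4), $|L(f)-L(\tilde f)|\le36\Lambda DB^2t_nH/n$. Taking expectations gives the same bound for $|\bar L(f)-\bar L(\tilde f)|$, with $\mathbb EH$ in place of $H$.

Applying (S3) to the rounded functions, we conclude that
$$\mathbb E\,\Delta_n\le16\Lambda B^2\sqrt{\frac{1+\log(2N)}{2n}}+72\Lambda D(1+D)B^2\,\frac{t_n}{n}.$$
Here $\log N=O(t_n\log n)$, and $t_n\le n$ for large $n$. The bound does not depend on $\boldsymbol\epsilon$, so integrating it over $\Omega_n$ completes the proof. ∎

### S1.4 Proof of the corollary

**Proof of Corollary 3.1.** Let the errors be stationary with finite variance and mixing coefficients $\beta(k)\to0$. The total variation distance between the law of $(\epsilon_1,\epsilon_{1+k})$ and the product of its marginals is at most $\beta(k)$. If $T_a$ denotes truncation to $[-a,a]$, it follows that $|\mathrm{Cov}(T_a\epsilon_1,T_a\epsilon_{1+k})|\le2a^2\beta(k)$. By the Cauchy–Schwarz inequality,
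$$|\mathrm{Cov}(\epsilon_1,\epsilon_{1+k})|\le2a^2\beta(k)+2\big\{\mathbb E\epsilon_1^2\cdot\mathbb E(\epsilon_1-T_a\epsilon_1)^2\big\}^{1/2}.$$
Letting $k\to\infty$ and then $a\to\infty$ shows that the autocovariances tend to zero. Averaging gives Assumption 1.

Under Assumption 2 of SBD, each row and column of $\mathbf S$ has at most $q+1$ non-zero entries, all taken from a fixed finite set. Thus $\mathbf Q=\mathbf S^\top\mathbf S$ satisfies Assumption 2 with $\Lambda=(q+1)^2\max_{i,j}S_{ij}^2$. The remaining claims follow from Theorem 3.1. ∎

### S1.5 Examples

**Proof of Propositions 3.1 and 3.2.** In both cases there is $\sigma>0$ such that $\mathbb P(|\epsilon_i|>z)\le2e^{-z^2/(2\sigma^2)}$ for all $i$ and $z>0$. With $\zeta_n^2=8\sigma^2\log n$,
$$\mathbb E\big[\|\boldsymbol\epsilon\|_\infty^2\mathbb I(\Omega_n^c)\big]\le\sum_i\big\{\mathbb E\epsilon_i^4\cdot\mathbb P(|\epsilon_i|>\zeta_n)\big\}^{1/2}=O(1/n).$$
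So Assumption 4 holds when $t_n(\log n)^3/n\to0$.

In both cases the covariance is bounded and tends to zero with distance. For each fixed radius, only $O(n)$ pairs of locations or times lie within that radius of each other. This gives Assumption 1.

It remains to check the working matrix in Proposition 3.2. Up to a fixed positive factor, it is tridiagonal with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. It satisfies Assumptions 2 and 3 with $\Lambda=(1+|\rho|)^2$ and $\xi=(1-|\rho|)^2$. Theorem 3.1 now applies in both cases. ∎
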